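# Sharp Convergence Rates for Regularized Geodesic Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edelstein, Guillen, Solomon and Ben-Chen regularize the geodesic distance by adding an energy with weight $\alpha$ to a convex problem with a gradient constraint. They prove uniform convergence as $\alpha\to0$, without a rate, for first order energies, and leave the Hessian energy open. We prove that the uniform error is $O(\alpha^{1/(1+(k-1)p)})$ for convex regularizers of any order $k$ and growth $p>1$. This holds on every smooth compact manifold, with or without boundary, with a constant independent of the source set, and the exponent is optimal. In particular, the sharp rate is $\alpha$ for their whole first order class and $\alpha^{1/3}$ for the Hessian energy.

## 1 Introduction

Geodesic distance functions have creases, and applications often replace them with smoother functions. Edelstein et al. [2023] do this by maximizing $\int u-\alpha\mathcal E(u)$ over $1$-Lipschitz functions that are nonpositive on a source set. Their main theorem states that the solution converges uniformly to the distance when $\mathcal E$ is a suitable convex functional of $\nabla u$.

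That theorem is proved by compactness, so it does not say how much accuracy a given $\alpha$ costs. It also excludes the Hessian regularizer, which they use on surfaces with boundary and whose convergence they pose as a question. We settle both points with one estimate and show that it is sharp.

### 1.1 Related Work

*The Dirichlet energy.* For $\mathcal E=\frac12\int|\nabla u|^2$ in a Euclidean domain, one gets the elastic-plastic torsion problem, which is equivalent to an obstacle problem [Brezis and Sibony 1971]. Safdari [2018] treats more general Euclidean integrands independent of $x$. Générau et al. [2022] prove the equivalence for small $\alpha$, together with uniform convergence, for the Dirichlet energy and a point source on a closed manifold. The obstacle formulation gives the bound $O(\alpha)$ in that case, which we regard as known. The equivalence can fail for integrands depending on $x$, and higher order energies have no comparison principle in general. We know of no earlier sharp rate for either class, apart from explicit examples.

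*Other approximations.* Bozorgnia et al. [2026] use barriers to prove the rate $1/p$ for the $p$-torsion function as $p\to\infty$. That problem has no gradient constraint.

*Techniques.* Comparison with cones is familiar from the infinity Laplacian [Crandall et al. 2001]. Testing with powers of the unknown and the product estimates we use go back to Moser [1960; 1966] and Nirenberg [1959]. Near the boundary we rely on Alexander et al. [1987; 1993]. The exponent $1/2$ that arises there also appears in the semiconcavity estimate of Albano et al. [2022].

### 1.2 Contributions

- A uniform error bound for regularizers of every order. It needs neither differentiability, strict convexity, nor continuity in $x$.
- Convergence for the Hessian regularizer at the rate $\alpha^{1/3}$, up to the boundary.
- Matching lower bounds.

## 2 Background

### 2.1 First Order Regularization

Let $M$ be a compact connected smooth Riemannian $n$-manifold with smooth, possibly empty, boundary. Let $d$ be its length distance. For a nonempty closed set $E\subset M$, write $d_E=d(\cdot,E)$.

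A function with $|\nabla u|\le1$ a.e. is $1$-Lipschitz for $d$. If also $u\le0$ on $E$, then $u\le d_E$. Hence $d_E$ maximizes $\int u$ under these constraints [Belyaev and Fayolle 2020].

Edelstein et al. [2023] take $\mathcal E(u)=\int F(\nabla u,x)$, where $F$ is $C^1$, strictly convex in $\xi$, and comparable to $|\xi|^p$ for some $p>1$. Their Theorems 3.1 and 3.2 give a unique solution $u_\alpha$ and show that $\|d_E-u_\alpha\|_\infty\to0$.

Using $d_E$ as a competitor gives $\int(d_E-u_\alpha)\le C\alpha$. With the Lipschitz bound, this yields only the uniform rate $\alpha^{1/(n+1)}$. For the Hessian regularizer, $d_E$ typically has infinite energy.

## 3 Rates for Regularized Geodesic Distances

Fix an integer $k\ge1$ and numbers $p>1$, $\Lambda\ge1$. Let $Ju=(\nabla u,\dots,\nabla^ku)$ collect the covariant derivatives of $u$. We consider
$$\mathcal E(u)=\int_M F(Ju,x)+G(\nabla u,x)\;\mathrm{dVol}(x),$$
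with Borel integrands satisfying the following assumptions.

**(A1)** $F$ is convex in $\xi=(\xi_1,\dots,\xi_k)$, and
$$\Lambda^{-1}|\xi_k|^p-\Lambda\le F(\xi,x)\le\Lambda(1+|\xi|^p).$$

**(A2)** If $k=1$, then $G=0$. If $k\ge2$, then on $\{|\xi_1|\le1\}$ the function $G$ satisfies $|G|\le\Lambda$ and is $\Lambda$-Lipschitz in $\xi_1$.

The term $G$ need not be convex. It accommodates the curvature term in Section 4.2. The problem is
$$\boxed{\begin{array}{rl}\text{Minimize}&\alpha\,\mathcal E(u)-\int_Mu\;\mathrm{dVol}\\ \text{subject to}&u\in W^{k,p}(M),\quad|\nabla u|\le1\text{ a.e.},\quad u\le0\text{ on }E.\end{array}}\tag{1}$$

Edelstein et al. impose the gradient constraint only on $M\setminus E$. For their integrands this makes no difference: comparison with $u_+=\max(u,0)$ shows that their minimizer vanishes on $E$, so its gradient vanishes a.e. there.

Throughout, we write
$$q=1+(k-1)p,\qquad\varepsilon=\alpha^{1/q}.$$

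**Theorem 3.1.** *Under (A1) and (A2), problem (1) has a minimizer for every $\alpha>0$. There are $C,\alpha_0>0$, depending only on $M,k,p,\Lambda$, such that for $\alpha\le\alpha_0$ every minimizer satisfies*
$$0\le d_E-u_\alpha\le C\,\alpha^{1/(1+(k-1)p)}\quad\text{on }M.$$

For the lower bound, let $x_0\in M\setminus(E\cup\partial M)$. Let $P\subset T_{x_0}M$ be the set of final unit velocities of shortest paths from $E$ to $x_0$. We call $x_0$ a *ridge point* if $P$ has at least two elements. Its *rank* is the dimension of the affine hull of $P$.

**Theorem 3.2.** *Assume (A1) and (A2), and let $x_0$ be a ridge point. Suppose that either*

*(a) $k=1$, $F$ is continuous, and $F(\cdot,x_0)$ is strictly convex; or*

*(b) $k\ge2$ and the rank of $x_0$ is at most $(k-1)p$.*

*Then there is $c>0$ such that, for all small $\alpha$, every minimizer satisfies*
$$\max_{d(x,x_0)\le\varepsilon}\big(d_E(x)-u_\alpha(x)\big)\ge c\,\alpha^{1/(1+(k-1)p)}.$$

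Supplemental 1–3 prove Theorem 3.1, and Supplemental 4 proves Theorem 3.2.

If $E$ consists of two nearby interior points, their midpoint is a ridge point of rank one. So the exponent is optimal on every $M$, for all $k$ and $p$. If $M$ has no boundary and $E\ne M$, every maximum point of $d_E$ is a ridge point, by the first variation formula (S10).

### 3.1 Outline of the Argument

We compare a minimizer $u$ with a smoothed downward cone $v$ of slope almost one. The usual competitor $\max(u,v)$ need not lie in $W^{k,p}$. We use $u+t(v-u)_+^m/m$ instead, for a large fixed $m$. Its gradient is a convex combination of $\nabla u$ and $\nabla v$, so the constraint is preserved.

The resulting inequality has an error term involving $\nabla w$, where $w=v-u$. The gradient constraint controls this term, because $|\nabla u|\le1=|\nabla v|$ implies $|\nabla w|^2\le2\langle\nabla v,\nabla w\rangle$. The right side is linear in $\nabla w$ and can be integrated by parts. This produces the curvature of the cone, which decays away from the vertex. The decay gives a bound of order $\varepsilon$ with no logarithmic loss.

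## 4 Regularizers

### 4.1 Vector Field Alignment and Other First Order Energies

Every integrand of Section 2.1 satisfies (A1) and condition (a). Its error is therefore $O(\alpha)$, and is of exact order $\alpha$ whenever a ridge point exists.

The upper bound also covers the alignment integrand $\frac12(|\xi|^2+\beta\langle V(x),\xi\rangle^2)$, $\beta\ge0$, when the field $V$ is merely bounded and measurable. For $M\subset\mathbb R^3$ it covers $\|\xi\|_\infty^2$, which is neither $C^1$ nor strictly convex.

### 4.2 Hessian Energies

The energy $\frac12\int|\nabla^2u|^2$ has $k=p=2$, so $q=3$. The same is true of the curved Hessian energy $\frac12\int(|\nabla^2u|^2+\kappa|\nabla u|^2)$ of Stein et al. [2020], where $\kappa$ is the Gaussian curvature. On a surface every rank is at most $2=(k-1)p$, so we obtain the following.

**Corollary 4.1.** *On a compact surface, with or without boundary, both Hessian energies give $\|d_E-u_\alpha\|_\infty=O(\alpha^{1/3})$. The error is of exact order $\alpha^{1/3}$ whenever a ridge point exists, and in particular for every $E\ne M$ on a closed surface.*

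This agrees with the one-dimensional formula of Edelstein et al. [2023, Supplemental 4], whose error is $\frac38(3\alpha)^{1/3}$.

## 5 Conclusions and Future Work

The order of the uniform error is determined by the order and growth of the regularizer. To reach accuracy $\varepsilon$ for all source sets, the weight should scale as $\varepsilon^{1+(k-1)p}$. We have not determined the best constants, or whether the rank condition in Theorem 3.2 can be removed. We also do not treat the all-pairs problem on $M\times M$, whose gradient constraint is not strictly convex.

---

# Supplemental Material

In Supplemental 1–3, the constants $c,C,\varepsilon_0>0$ depend only on $M,k,p,\Lambda$. Balls are taken for $d$ and may meet $\partial M$. We write $D$ for coordinate derivatives and $\nu$ for the outer unit normal of $\partial M$.

## 1 Smoothed Cones (Section 3)

Fix a finite atlas with values in $\mathbb H=\{x_n\ge0\}$, in which the metric is uniformly positive definite and has bounded derivatives of each order. Fix $R<\min\{1/3,\operatorname{diam}(M)/2\}$ so small that every ball of radius $2R$ lies well inside a chart, with $d$ comparable to the coordinate distance.

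We use two published facts, decreasing $R$ if necessary. Both are elementary when $\partial M=\emptyset$.

**(M1)** Unit speed shortest paths in $M$ are $C^{1,1}$, with covariant acceleration bounded by the second fundamental form of $\partial M$ [Marino and Scolozzi 1983; Alexander et al. 1987]. Their coordinate velocities are therefore $C$-Lipschitz.

**(M2)** $M$ has curvature bounded above in the sense of Alexandrov [Alexander et al. 1993]. Hence each $x\in B(x_0,2R)$ is joined to $x_0$ by a unique constant speed shortest path $\gamma_x:[0,1]\to M$, starting at $x_0$. Triangle comparison gives $d(\gamma_x(t),\gamma_y(t))\le C\,d(x,y)$ for $x,y$ in this ball.

Given $x_0\in M$ and $\varepsilon\le\varepsilon_0$, put
$$r=d(x_0,\cdot),\qquad\delta=\Big(\frac{\varepsilon}{\varepsilon+r}\Big)^{1/2}.$$
On $B(x_0,2R)$ we have $\varepsilon\le\delta\le1$ and $|\nabla\delta|\le\delta/\varepsilon$.

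**Lemma 1.** *On $\{r\le R\}$ there are a smooth function $\rho$ and a Lipschitz vector field $Y$ such that:*

1. *$r<\rho\le r+C\varepsilon$ and $1-C\delta\le|\nabla\rho|\le1$;*
2. *$|\nabla^j\rho|\le C\delta\,\varepsilon^{1-j}$ for $2\le j\le k+1$;*
3. *$|Y-\nabla\rho|\le C\delta$, $|\operatorname{div}Y|\le C\delta/\varepsilon$, and $\langle Y,\nu\rangle\ge0$ on $\partial M$.*

*Proof.* For $x\ne x_0$, let $T(x)=\gamma_x'(1)/r(x)$. Let $T(x_0)$ be any unit vector, taken to be $\nu$ if $x_0\in\partial M$. Since $r$ is $1$-Lipschitz and grows at unit rate along shortest paths from $x_0$, we have $\nabla r=T$ a.e. Since these paths lie in $M$, we have $\langle T,\nu\rangle\ge0$ on $\partial M$.

We claim that in coordinates, for $x,y\in B(x_0,2R)$ with $x\neq x_0$,
$$|T(x)-T(y)|\le C\sqrt{d(x,y)/r(x)}.\tag{S1}$$
Let $b=d(x,y)$. The claim is trivial unless $0<b<r(x)$. In that case $e=\gamma_x-\gamma_y$ satisfies $|e|\le Cb$ by (M2), and $e'$ is $Cr(x)^2$-Lipschitz by (M1). Taylor's formula on $[1-s,1]$ gives
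$$|r(x)T(x)-r(y)T(y)|=|e'(1)|\le C\big(b/s+r(x)^2s\big),\qquad0<s\le1.$$
Taking $s=\sqrt{b/r(x)}$ and using $|r(x)-r(y)|\le b$ proves (S1).

Let $\tau$ be the covector dual to $T$, so that $Dr=\tau$ a.e. By (S1), the boundedness of $T$ and $\varepsilon\le\delta$,
$$|\tau(x+\varepsilon z)-\tau(x)|\le C\delta(x)\qquad\text{for }r(x)\le R,\ z\in[0,1]^n.\tag{S2}$$
Note that $x+\varepsilon z\in\mathbb H$. Choose $\chi\in C_c^\infty((0,1)^n)$ with $\chi\ge0$ and $\int\chi=1$, and define
$$\rho_0(x)=\int r(x+\varepsilon z)\chi(z)\,dz.$$
Then $\rho_0$ is smooth, $|\rho_0-r|\le C\varepsilon$, and $D\rho_0(x)=\int\tau(x+\varepsilon z)\chi(z)\,dz$. The metric changes by $O(\varepsilon)$ between $x$ and $x+\varepsilon z$, so $|\nabla\rho_0|\le1+C_1\varepsilon$. By (S2), $|\nabla\rho_0-T|\le C\delta$.

For $j\ge2$,
$$D^j\rho_0(x)=(-\varepsilon)^{1-j}\int\big(\tau(x+\varepsilon z)-\tau(x)\big)\otimes D^{j-1}\chi(z)\,dz,$$
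which has norm at most $C\delta\varepsilon^{1-j}$. The difference $\nabla^j\rho_0-D^j\rho_0$ is a bounded combination of $D\rho_0,\dots,D^{j-1}\rho_0$. It obeys the same bound, since $\delta/\varepsilon\ge1$.

Set $\rho=\rho_0/(1+C_1\varepsilon)+C_2\varepsilon$ with $C_2$ large. Properties 1 and 2 hold, and $|\nabla\rho-T|\le C_3\delta$. Extend $\nu$ to a smooth field on $M$, with $\nu=0$ if there is no boundary. Then $Y=\nabla\rho+C_3\delta\nu$ has property 3. ∎

## 2 An Energy Inequality for Minimizers (Section 3)

Fix $m=4q(n+1)$, so that $m>k$. Let $u$ be a minimizer of (1), and let $\Omega=B(x_0,R')$ with $R'\le R$. Let $v$ be smooth on $\{r\le R'\}$ with $|\nabla v|\le1$. Choose $\sigma\in\{1,-1\}$ and put $w=\sigma(v-u)$. We assume that
$$w<0\text{ on }\{r=R'\},\qquad\text{and, if }\sigma=1,\quad v\le0\text{ on }E\cap\Omega.\tag{S3}$$
Then $w_+$ has compact support in $\Omega$. Extended by zero, it is $2$-Lipschitz on $M$ and at most $4R<2$. Unmarked integrals in this section are over $\{w>0\}$.

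For $k\ge2$, the chain rule will produce the remainder
$$Q=\sum w^{1-l}\,|\nabla^{j_1}w|\cdots|\nabla^{j_l}w|,$$
where the sum is over $l\ge2$ and $j_1,\dots,j_l\ge1$ with $j_1+\dots+j_l\le k$. For $k=2$ this is simply $|\nabla w|^2/w$, and the next lemma is immediate.

**Lemma 2.** *If $k\ge2$, then for every $\eta>0$,*
$$\int w^{m-1}Q^p\le\eta\int w^{m-1}|\nabla^kw|^p+C_\eta\int w^{m-q}|\nabla w|^p.$$

*Proof.* For each integer $i\le0$, take the closed cubes of the grid $c2^i\mathbb Z^n$ that lie in $\mathbb H$ and meet $\{2^i<w\le2^{i+1}\}$. If $c$ is small, these cubes lie in the chart, and the Lipschitz bound gives $2^{i-1}\le w_+\le2^{i+2}$ on them. Together they cover $\{w>0\}$, with multiplicity at most four a.e.

Consider one such cube $x_*+\ell[0,1]^n$, on which $w$ is comparable to $\ell\le1$. Put $f(y)=Dw(x_*+\ell y)$, so that $|f|\le C$. All norms below are over the unit cube, in the variable $y$.

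We have $\ell^{j-1}|\nabla^jw|\le C\sum_{a\le j-1}|D^af|$. Hence $\ell^{k-1}Q$ is at most a constant times a sum of products $|D^{a_1}f|\cdots|D^{a_l}f|$ with
$$a:=a_1+\dots+a_l\le k-l\le k-2.$$
For $a\ge1$, the Gagliardo–Nirenberg inequality [Nirenberg 1959] states that
$$\|D^bf\|_{L^{pa/b}}\le C\|f\|_\infty^{1-b/a}\|f\|_{W^{a,p}}^{b/a},\qquad0\le b\le a.$$
By Hölder's inequality, each product has $L^p$ norm at most $C\|f\|_{W^{a,p}}$. This also holds for $a=0$, since $|f|^l\le C|f|$. Thus
$$\ell^{k-1}\|Q\|_p\le C\|f\|_{W^{k-2,p}}.\tag{S4}$$

We also have the standard interpolation inequality
$$\|f\|_{W^{k-2,p}}\le\eta\|D^{k-1}f\|_p+C_\eta\|f\|_p.\tag{S5}$$
Since $|D^{k-1}f|\le C\ell^{k-1}|\nabla^kw|+C\sum_{a\le k-2}|D^af|$, applying (S5) with a fixed small $\eta$ gives
$$\|f\|_{W^{k-1,p}}\le C\big(\ell^{k-1}\|\nabla^kw\|_p+\|f\|_p\big).\tag{S6}$$
Combining (S4)–(S6) and renaming $\eta$, we get
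$$\|Q\|_p^p\le\eta\|\nabla^kw\|_p^p+C_\eta\,\ell^{1-q}\|\nabla w\|_p^p.$$
Multiply by $\ell^{m-1+n}$, sum over the cubes, and rename $\eta$ once more. ∎

**Lemma 3.** *If $k=1$, then*
$$\frac\sigma m\int w^m\le C\alpha\int w^{m-1}|\nabla w|.$$
*If $k\ge2$, then*
$$\frac\sigma m\int w^m+\frac{\alpha}{2\Lambda}\int w^{m-1}|\nabla^ku|^p\le C\alpha\int w^{m-1}(1+|Jv|^p)+C\alpha\int w^{m-q}|\nabla w|.$$

*Proof.* Choose $t>0$ so small that $\theta=t\,w_+^{m-1}\le1$, and set
$$u_t=u+\frac{\sigma t}{m}w_+^m=u+\frac\theta m(v-u).$$
The map $s\mapsto s_+^m$ is $C^k$, and composition with such a map preserves $W^{k,p}\cap L^\infty$, with the usual chain rule [Moser 1966]. So $u_t\in W^{k,p}(M)$. Its gradient $(1-\theta)\nabla u+\theta\nabla v$ has norm at most one. Also $u_t\le0$ on $E$: for $\sigma=1$ this follows from (S3), and for $\sigma=-1$ from $u_t\le u$. Thus $u_t$ is admissible, and minimality gives
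$$\frac{\sigma t}{m}\int w^m\le\alpha\big(\mathcal E(u_t)-\mathcal E(u)\big).\tag{S7}$$

Let $k=1$. The function $F(\cdot,x)$ is convex and uniformly bounded on $\{|\xi|\le2\}$, so it is $C$-Lipschitz on the unit ball. Since $|\nabla u_t-\nabla u|=\theta|\nabla w|$, the claim follows from (S7).

Let $k\ge2$. On $\{w>0\}$ the chain rule gives
$$Ju_t=(1-\theta)Ju+\theta(Jv+Z),\qquad|Z|\le CQ,$$
and $Ju_t=Ju$ a.e. elsewhere. By convexity and the bounds in (A1),
$$F(Ju_t,x)-F(Ju,x)\le\theta\big(C(1+|Jv|^p+Q^p)-\Lambda^{-1}|\nabla^ku|^p\big).$$
By (A2), the term $G$ changes by at most $2\Lambda\theta$. So (S7) yields
$$\frac\sigma m\int w^m+\frac\alpha\Lambda\int w^{m-1}|\nabla^ku|^p\le C\alpha\int w^{m-1}(1+|Jv|^p+Q^p).$$
Apply Lemma 2, using $|\nabla^kw|^p\le2^p(|\nabla^ku|^p+|Jv|^p)$ and $|\nabla w|^p\le2^{p-1}|\nabla w|$. For small $\eta$, the term containing $\nabla^ku$ is absorbed on the left. ∎

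## 3 Existence and the Rate of Convergence (Theorem 3.1)

We first show that a minimizer loses at most $C\varepsilon$ over a distance $R$.

**Lemma 4.** *There is a constant $C_*$ such that, for $\varepsilon\le\varepsilon_0$, every minimizer $u$ and every $x_0\in M$ satisfy*
$$u(x_0)\ge\min\Big\{d_E(x_0),\ R+\min_{d(x_0,y)=R}u(y)\Big\}-C_*\varepsilon.$$

*Proof.* The set $\{r=R\}$ is nonempty by the choice of $R$. Let $A$ be the minimum of the two terms in braces. Put $v=A-\rho$, with $\rho$ from Lemma 1, and $w=v-u$. Since $v<A-r$, we have $v<u$ on $\{r=R\}$ and $v<0$ on $E\cap B(x_0,R)$. So (S3) holds with $\sigma=1$. Write $W=w_+/\varepsilon$. All integrals are over $B(x_0,R)$ unless marked.

*Step 1: the energy inequality.* If $k\ge2$, Lemma 1 and $\delta\ge\varepsilon$ give $1+|Jv|\le C\delta\varepsilon^{1-k}$. Since $\alpha=\varepsilon^q$, it follows that $\alpha(1+|Jv|^p)\le C\varepsilon\delta$. Dividing Lemma 3 by $\varepsilon^m$, we obtain for every $k\ge1$
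$$\int W^m\le C\int\delta W^{m-1}+C\int W^{m-q}|\nabla w|.$$
Young's inequality then gives
$$\int W^m\le C\int\delta W^{m-1}+C\int W^{m-2q}|\nabla w|^2.\tag{S8}$$

*Step 2: the gradient constraint.* We have $|\nabla\rho+\nabla w|=|\nabla u|\le1$. Expanding the square and using Lemma 1 and $|\nabla w|\le2$,
$$|\nabla w|^2\le1-|\nabla\rho|^2-2\langle\nabla\rho,\nabla w\rangle\le C\delta-2\langle Y,\nabla w\rangle.$$
Let $b=m-2q$. Since $W$ vanishes near $\{r=R\}$, the divergence theorem and property 3 of Lemma 1 give
$$-\int W^b\langle Y,\nabla w\rangle=\frac{\varepsilon}{b+1}\Big(\int W^{b+1}\operatorname{div}Y-\int_{\partial M}W^{b+1}\langle Y,\nu\rangle\Big)\le C\int\delta W^{b+1}.$$
Substituting into (S8),
$$\int W^m\le C\int\delta\,\big(W^{m-1}+W^{m-2q+1}+W^{m-2q}\big).\tag{S9}$$

*Step 3: the pointwise bound.* For $1\le a\le2q$, Young's inequality gives $\delta W^{m-a}\le\eta W^m+C_\eta\delta^{m/a}$. By the choice of $m$, we have $\delta^{m/a}\le\delta^{2(n+1)}$. So (S9) implies
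$$\int W^m\le C\int\Big(\frac{\varepsilon}{\varepsilon+r}\Big)^{n+1}\le C\varepsilon^n.$$
The function $W$ is $(2/\varepsilon)$-Lipschitz. If $W(x_0)\ge4$, then $W\ge W(x_0)/2$ on $B(x_0,\varepsilon)$, which has volume at least $c\varepsilon^n$. Hence $W(x_0)\le C$ in all cases, and
$$u(x_0)\ge A-\rho(x_0)-C\varepsilon\ge A-C_*\varepsilon.\qquad∎$$

**Proof of Theorem 3.1.** *Existence.* The zero function is admissible, $\mathcal E$ is bounded below, and every admissible $u$ satisfies $u\le d_E$. Along a minimizing sequence, $\int u$ and $\|\nabla^ku\|_p$ are therefore bounded. With the Lipschitz bound and interpolation, the sequence is bounded in $L^\infty$ and in $W^{k,p}$. A subsequence converges uniformly and weakly in $W^{k,p}$ to an admissible function. The integral of $F$ is weakly lower semicontinuous by (A1). For $k\ge2$ the gradients converge strongly in $L^p$, so the integral of $G$ converges. The limit is a minimizer.

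*The rate.* Let $u$ be any minimizer. Take $\alpha_0$ so small that $\varepsilon\le\varepsilon_0$ and $\mu:=1-2C_*\varepsilon/R\ge0$. Let $x_0$ minimize $u-\mu d_E$ over $M$. If $d(x_0,y)=R$, then $u(y)\ge u(x_0)-\mu R$, so
$$R+u(y)-C_*\varepsilon\ge u(x_0)+C_*\varepsilon>u(x_0).$$
The minimum in Lemma 4 must therefore equal $d_E(x_0)$, and $u(x_0)\ge d_E(x_0)-C_*\varepsilon$. By the choice of $x_0$, we get $u-\mu d_E\ge-C_*\varepsilon$ on all of $M$. Hence
$$0\le d_E-u\le C_*\Big(1+\frac{2\operatorname{diam}M}{R}\Big)\varepsilon.\qquad∎$$

## 4 Optimality of the Rate (Theorem 3.2)

Constants may now depend on all the data except $\alpha$. The first variation formula [Générau et al. 2022, Lemma 2.8] states that
$$d_E(\exp_{x_0}y)=d_E(x_0)+h(y)+o(|y|),\qquad h(y)=\min_{\xi\in P}\xi\cdot y.\tag{S10}$$
It applies at interior points also when $M$ has boundary. Indeed, near $x_0$ the function $d_E$ differs by a constant from the distance to a nearby sublevel set of $d_E$. Note that $|Dh|=1$ a.e.

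Suppose that the theorem fails. Then there is a sequence $\alpha\to0$, with minimizers $u_\alpha$, such that
$$U_\alpha(y):=\frac{u_\alpha(\exp_{x_0}\varepsilon y)-d_E(x_0)}{\varepsilon}\longrightarrow h(y)\quad\text{uniformly on }\{|y|\le1\}.$$

Let $\zeta$ be the midpoint of two distinct elements of $P$. Then $|\zeta|<1$ and $h(y)\le\zeta\cdot y$. With $\lambda=(1-|\zeta|)/4$ and $0<s<\lambda$, define
$$V(y)=\zeta\cdot y+\lambda|y|^2-s,\qquad v(\exp_{x_0}\varepsilon y)=d_E(x_0)+\varepsilon V(y).$$
On the unit ball we have $|DV|\le(1+|\zeta|)/2<1$ and $h-V\le s-\lambda|y|^2$. For small $\alpha$, therefore, $|\nabla v|\le1$ on $\Omega=B(x_0,\varepsilon)$, and $w=u_\alpha-v$ satisfies (S3) with $\sigma=-1$. The open set $O=\{h>V\}$ contains $0$ and lies in $\{|y|^2<s/\lambda\}$.

**Case (a).** Here $\varepsilon=\alpha$. The function $u_\alpha-w_+$ is admissible, so
$$\alpha\int_{\{w>0\}}\big(F(\nabla u_\alpha,x)-F(\nabla v,x)\big)\le\int w_+.$$
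We have $DU_\alpha\rightharpoonup Dh$ in $L^2$ and $|DU_\alpha|\le1+o(1)$, while $|Dh|=1$. Hence the convergence is strong. The set $\{h=V\}$ is null, because $|DV|<|Dh|$ a.e. Rescaling and passing to the limit, with $F_0=F(\cdot,x_0)$, gives
$$\int_O\big(F_0(Dh)-F_0(DV)\big)\le\int_O(h-V)\le s|O|.\tag{S11}$$

Since $\int_O(Dh-DV)=\int D(h-V)_+=0$, subtracting an affine function from $F_0$ does not change (S11). Subtract one that supports $F_0$ at $\zeta$. Then $F_0(\zeta)=0$, and strict convexity gives $F_0\ge c_0>0$ on the unit sphere, with $c_0$ independent of $s$.

On $O$ we have $|DV-\zeta|\le2\sqrt{\lambda s}$, so $F_0(DV)\le c_0/2$ when $s$ is small. Then (S11) gives $c_0/2\le s$, which is false for small $s$.

**Case (b).** Fix $s$. On $\Omega$ we have $w_+\le C\varepsilon$ and $|Jv|\le C\varepsilon^{1-k}$. Lemma 3 with $\sigma=-1$ gives
$$\alpha\int w_+^{m-1}|\nabla^ku_\alpha|^p\le C\varepsilon^{m+n}.$$
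On a fixed small cube $K$ centered at $0$, we have $U_\alpha-V\ge s/2$ for small $\alpha$. Thus $\varepsilon^{k-1}\nabla^ku_\alpha$, as a function of $y$, is bounded in $L^p(K)$. Inequality (S6) holds for any $W^{k,p}$ function in any fixed smooth chart. Applied to $u_\alpha$ in normal coordinates, it shows that $U_\alpha$ is bounded in $W^{k,p}(K)$. Hence $h\in W^{k,p}(K)$.

Let $L$ be the span of $P-\zeta$, whose dimension $N$ is the rank of $x_0$. Let $\pi$ be the orthogonal projection onto $L$. Then $h(y)=\zeta\cdot y+h_0(\pi y)$, where $h_0$ is positively $1$-homogeneous and so belongs to $W^{k,p}_{\mathrm{loc}}(L)$. By homogeneity,
$$I(t):=\int_{\{z\in L:\,|z|<t\}}|D^kh_0|^p=t^{N-(k-1)p}I(1).$$
Local integrability gives $I(t)\to0$ as $t\to0$. Since $N\le(k-1)p$, this forces $D^kh_0=0$. A positively $1$-homogeneous polynomial is linear, so $h$ is linear. But a linear function cannot lie below two distinct linear functions $\xi\cdot y$ with $\xi\in P$. This contradiction completes the proof. ∎
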